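# Procurement Auctions with Multi-Item Sellers Require Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider procurement auctions in which an auctioneer with a public monotone submodular valuation buys from sellers with private costs, and welfare is value minus cost. When each seller owns one item, incentives are known to be free. The best polynomial-time bi-criteria guarantees are achieved by mechanisms that are incentive compatible (IC), individually rational (IR), and leave the auctioneer a non-negative surplus (NAS).

We show that this fails almost completely when sellers own many items, even if costs are additive and IC is required only in expectation. We construct markets in which every seller can supply $k$ units of value at a cost that is an arbitrarily small inverse polynomial in $k$. A greedy algorithm is nearly optimal in these markets, but every IC, IR and NAS mechanism that makes $Q$ value queries obtains welfare at most $k^{\varepsilon}\ln Q$ per seller. Enumerating small bundles essentially matches this bound. In particular, no polynomial-time mechanism does substantially better than buying one item from each seller.

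We also show that a constant bi-criteria guarantee for a seller with $d$ items takes $2^{\Theta(d)}$ queries. Finally, assuming indistinguishability obfuscation and one-way permutations, a polynomial loss remains when the valuation is given explicitly as a circuit.

## 1 Introduction

In a procurement auction, an auctioneer buys a set $S$ of items from strategic sellers. The welfare of the purchase is $f(S)-c(S)$, where $f$ is the auctioneer's valuation and $c(S)$ is the sellers' private cost. For monotone submodular $f$, this objective has no efficient constant-factor approximation, so one seeks *bi-criteria* $(\alpha,\beta)$ guarantees, meaning welfare at least $\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})$. With public costs, $(1-1/e,1)$ is achievable and optimal [2, 3].

Deng, Karbasi, Mirrokni, Paes Leme, Velegkas and Zuo [1] showed that private costs make no difference when every seller owns one item. They turn greedy algorithms for this objective into truthful mechanisms with the same guarantees. Their transformation rests on Myerson's characterization of single-parameter mechanisms [6].

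Most vendors, however, offer a catalogue. A supplier quotes many products and a data provider holds many datasets. Such a seller can raise one quote to steer the auctioneer toward another of its own items. We ask whether, for sellers of this kind, there is a mechanism that

- is IC and IR;
- satisfies NAS;
- has a nontrivial bi-criteria welfare guarantee;
- runs efficiently.

There are reasons to expect one. With additive costs, the optimization problem does not depend on who owns which item. The classical impossibility results for truthful submodular optimization [7–10] also do not apply. In those results the submodular function is the private information, and the difficulty is to optimize it over a fixed menu. Here the private information is a list of numbers, and the mechanism may design a different menu for every $f$.

### 1.1 Our Results

We show that the answer is no, and we give nearly matching bounds on what can be achieved.

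The baseline is exhaustive search. Visit the sellers in turn, list all of a seller's bundles of at most $\ell$ items, and offer half the marginal value of each. With $Q$ value queries, $\ell$ can be about $\ln Q$, up to a logarithmic factor. If the optimum buys $O(k)$ items per seller, this gives $\alpha=\Omega(\ell/k)$ and $\beta=1$ for $\ell\le k$ (Proposition 4.1).

Our main result, Theorem 4.2, says that **this baseline is optimal up to a factor $k^{\varepsilon}$, even if $\beta$ may be any polynomial in $k$**. It holds for polynomial and superpolynomial query budgets, for randomized mechanisms, and regardless of how payments are computed. It also holds when there are many sellers and each accounts for a small share of the value. If the items in our instances belonged to separate sellers, a mechanism from [1] would obtain a $1-o(1)$ fraction of the optimal welfare. Changing only the ownership lowers the fraction achievable in polynomial time to $k^{-1+\varepsilon}$.

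Theorem 4.4 measures the loss in terms of the catalogue size $d$. A constant guarantee needs $2^{\Omega(d)}$ queries. Hence, in markets with $n$ items, polynomially many queries suffice for a constant guarantee if and only if $d=O(\log n)$. In Section 5 we remove the oracle and prove a polynomial lower bound for valuations given as circuits, under cryptographic assumptions.

The proofs follow the seller's *information rent* along a chain of instances. At each step, either costs fall, so that the rent cannot decrease, or the valuation changes in a way the mechanism cannot detect. Repeatedly amplifying a symmetry gap [12, 13] is an idea of Dughmi and Vondrák [7]. We need two further ideas. The first is a family of valuations in which each change is undetectable from both sides, so that the mechanism gains nothing by adapting its menu to $f$ (Section 3). The second is a recursion that adds up the rents of polynomially many purchases (Section 4.1). The recursion is what makes the bound tight and independent of $\beta$. Appendix A discusses other related work.

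## 2 Preliminaries

There are $m$ sellers. Seller $i$ owns a set $N_i$ of at most $d$ items, and these sets are disjoint. Item $e$ has a private cost $c_e\ge0$, and $c(S)=\sum_{e\in S}c_e$. A *valuation* is a monotone submodular function $f$ on the items with $f(\emptyset)=0$. We write $f(T\mid S)=f(S\cup T)-f(S)$ and let $\mathsf{OPT}$ maximize $f(S)-c(S)$.

A mechanism receives reported costs and has value-oracle access to $f$. It outputs a possibly random set $a_f(c)$ and payments with finite expectations. A seller's utility is its payment minus the cost of the items it supplies. The following properties are required for every $f$, in expectation over the mechanism's coins.

- **IC:** whatever the others report, a seller maximizes its utility by reporting its true cost vector.
- **IR:** a truthful seller has non-negative utility.
- **NAS:** the total payment is at most the value purchased.

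A mechanism with all three properties is *feasible*. As in [1], a mechanism is a bi-criteria $(\alpha,\beta)$-approximation if its expected welfare is at least $\max\{0,\ \alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})\}$ on every instance.

Our lower bounds need less than feasibility. Call a mechanism *admissible* if it is IC and its expected welfare is non-negative on every instance. Every feasible mechanism is admissible, as is every IC mechanism with a bi-criteria guarantee. A *$Q$-query* mechanism computes its allocation with at most $Q\ge1$ value queries. We do not restrict its other computation, including the computation of payments.

A *$p$-random subset* of a set contains each element independently with probability $p$.

## 3 Submodular Valuations with Decoys

We first construct valuations on the item set $N$ of one seller, where $|N|=d$. Fix positive integers $\tau$ and $k\ge3\tau$, and a cost level $t\in(0,1/4]$. Define

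$$
L=\Big\lceil\log_{9/8}\frac{k}{t\tau}\Big\rceil,\qquad w=(2L+3)\tau,\qquad \lambda=(9/8)^6,\qquad \Lambda=\lambda^L,\qquad q=\frac{\tau}{12k}.
$$

Note that $2.027<\lambda<3$ and $\Lambda\le3\,(k/(t\tau))^6$.

**Lemma 3.1.** *There are functions $\phi_0,\dots,\phi_L$ on $\mathbb Z_{\ge0}$ and $\Phi_0,\dots,\Phi_{L-1}$ on $\mathbb Z_{\ge0}^2$ such that:*

1. *each $\phi_j$ is non-decreasing and concave, and $\phi_j(x)=x$ for $x\le\tau$;*
2. *$\phi_0(x)=\min\{x,k\}$ and $\phi_L(x)\le w+tx/2$;*
3. *for disjoint $A$ and $B$, the function $S\mapsto\Phi_j(|S\cap A|,|S\cap B|)$ is a valuation;*
4. *$\Phi_j(x,y)=\phi_j(x)+y$ if $y\le\tau$, and $\Phi_j(x,y)=\phi_{j+1}(x+y)$ if $x\le y+\tau$.*

Property 4 gives one function two appearances. Someone who knows $A$ but cannot find $B$ sees $\phi_j$ on $A$. Someone who knows $A\cup B$ but cannot split it sees $\phi_{j+1}$ on $A\cup B$. After $L$ such steps we reach $\phi_L$, which yields welfare at most $w$ when items cost $t$. We call a set valued by $\phi_L$ a *decoy*.

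A *state* is a list $\sigma=(D_1,\dots,D_\ell)$ of disjoint subsets of $N$, with union $C_\sigma$. Its valuation is

$$
f_\sigma(S)=\min\Big\{k,\ \sum_{i=1}^{\ell}\phi_L(|S\cap D_i|)+|S\setminus C_\sigma|\Big\}.
$$

Sums and truncations of valuations are valuations, so $f_\sigma$ is one. The empty state has $f_\emptyset(S)=\min\{k,|S|\}$. We write $\sigma\oplus p$ for the random state obtained by appending a $p$-random subset of $N\setminus C_\sigma$ as a new decoy.

Truncation at $k$ hides sparse sets, as in [14]. A small query barely meets the hidden set, and a large query reaches the cap.

**Lemma 3.2.** *Let $B$ contain the items of $P\subseteq N$ independently, each with probability at most $q$. Let $f$ be a fixed function and $f'$ a random one. Suppose that $f'(S)=f(S)$ whenever $|S\cap B|\le\tau$ or $|(S\cap P)\setminus B|\ge k$. Then $\Pr[f'(S)\ne f(S)]\le2^{-\tau}$ for every $S$.*

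Both lemmas are proved in Appendix B.

## 4 A Lower Bound Framework

We begin with the baseline. Fix for each seller a family $\mathcal F_i\subseteq2^{N_i}$ that contains $\emptyset$. The *menu mechanism* starts from $S_0=\emptyset$. For $i=1,\dots,m$, it buys a bundle $T_i\in\mathcal F_i$ maximizing $\frac12f(T_i\mid S_{i-1})-c(T_i)$, pays $\frac12f(T_i\mid S_{i-1})$, and sets $S_i=S_{i-1}\cup T_i$. This is the bundle version of cost-scaled greedy [5, 16] and of its posted-price implementation in [1].

**Proposition 4.1.** *The menu mechanism is feasible and makes at most $\sum_i|\mathcal F_i|$ queries. Let $O$ be a set of items such that each $O\cap N_i$ is a disjoint union of at most $\mu\ge1$ members of $\mathcal F_i$. Then the welfare is at least $\frac1\mu\big(\frac12f(O)-c(O)\big)$.*

Listing all bundles gives a $(\frac12,1)$ guarantee with $m2^d$ queries. Listing the bundles of size at most $\ell$ takes at most $m(d+1)^\ell$ queries. Our main theorem shows that little more is possible.

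**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$ and an integer $r\ge1$. There is an integer $\nu$ such that the following holds for all sufficiently large $k$, all $1\le m\le k^r$, and all $Q\ge3$. There is a distribution over instances with $m$ sellers, each owning $d=k^\nu$ items, such that:*

1. *In every instance in its support, $f\le mk$, and some set with $k$ items from each seller has value $mk$ and cost $k^{-r}\cdot mk$. Moreover, $\mathsf{OPT}$ has at most $2k$ items from each seller.*
2. *Every admissible $Q$-query mechanism has expected welfare at most $m\,k^{\varepsilon}\ln Q$.*

These instances are easy without incentives. ROI greedy obtains welfare at least $f(\mathsf{OPT})-c(\mathsf{OPT})\big(1+\ln\frac{f(\mathsf{OPT})}{c(\mathsf{OPT})}\big)$ [4], which is $(1-o(1))mk$ here. For single-item sellers, [1] implements this algorithm as a feasible mechanism.

**Corollary 4.3.** *With these parameters, suppose an admissible $Q$-query mechanism is an $(\alpha,\beta)$-approximation on the instances where $\mathsf{OPT}$ has at most $2k$ items per seller. If $\beta\le k^{r-1}$, then*

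$$
\alpha\le 2k^{\varepsilon}\cdot\frac{\ln Q}{k}.
$$

*Conversely, if $Q\ge m(d+1)$, the menu mechanism achieves $\beta=1$ and $\alpha=\Omega\big(\min\{1,\frac{\ln Q}{k\ln k}\}\big)$ on these instances.*

The next theorem gives a bound in terms of $d$ alone. We have not optimized its exponents.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ such that the following holds for $0<\alpha\le1\le\beta$. Every IC $Q$-query $(\alpha,\beta)$-approximation for one seller with $d$ items satisfies*

$$
\ln(2dQ)\ \ge\ c_0\,d\,\alpha^{23}/\beta^{15}.
$$

For constant $\alpha\le\frac12$ and $\beta\ge1$, the query complexity is therefore $2^{\Theta(d)}$. Adding sellers with worthless items extends the lower bound to larger markets.

**Remark 4.5.** By the revelation principle, these bounds also apply to indirect mechanisms, provided we count the queries that sellers need to compute their dominant strategies. They do not apply if sellers can solve demand problems for free, or under weaker solution concepts such as advised strategies [16].

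### 4.1 Accumulating Information Rent

We now state the steps of the argument. All proofs for this section are in Appendix C.

Fix an IC $Q$-query mechanism for one seller. Let $c^{C,s}$ be the cost vector equal to $s$ on $C$ and to $2$ elsewhere. In all our valuations an item has marginal value at most $1$, so items of cost $2$ only reduce welfare. Define the *rent*

$$
U(f,C)=\int_t^2\mathbb E\,\big|a_f(c^{C,s})\cap C\big|\,ds .
$$

This is the seller's gain in utility when the cost of each item in $C$ falls from $2$ to $t$. It depends only on the allocation rule.

**Lemma 4.6.**

1. *Let $A$ and $C$ be disjoint, and let $c'$ equal $t$ on $C$, $2t$ on $A$, and $2$ elsewhere. Then $U(f,C\cup A)\ge U(f,C)+t\,\mathbb E|a_f(c')\cap A|$. In particular, $U(f,\cdot)$ is monotone.*
2. *If a random valuation $f'$ satisfies $\Pr[f'(S)\ne f(S)]\le\eta$ for every $S$, then $|\mathbb E\,U(f',C)-U(f,C)|\le2dQ\eta$.*

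Put $\delta=2dQe^{-\tau/40}$. For a state $\sigma$, write

$$
U(\sigma)=U(f_\sigma,C_\sigma),\qquad V(\sigma,p)=\mathbb E\,U(f_\sigma,C_\sigma\cup A),
$$

where $A$ is a $p$-random subset of $N\setminus C_\sigma$. Thus $V$ is the rent when the seller has some cheap useful items in addition to its decoys.

The first step shows that a larger decoy earns as much rent as a set of useful items.

**Lemma 4.7 (Dilution).** *If $\Lambda p\le q$, then $\mathbb E\,U(\sigma\oplus\Lambda p)\ge V(\sigma,p)-2L\delta$.*

This is enough for Theorem 4.4, because a single decoy can support a rent of only about $w$. However, it limits the number of items bought only to about $w/t$, which says nothing when $t<1/k$. To go further, we convert in the opposite direction, from many decoys to one still larger set of useful items.

**Lemma 4.8 (Concealment).** *Let $\sigma'$ result from $b$ applications of $\oplus\,p'$ to $\sigma$. If $bp'\le qp$ and $p\le1$, then $V(\sigma,p)\ge\mathbb E\,U(\sigma')-\delta$.*

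Together the two lemmas work like a counter in base $b$. The seller offers a cheap useful set and earns some rent. Dilution turns that set into a decoy, so the auctioneer needs a new useful set and pays rent again. After $b$ rounds, concealment followed by dilution merges the $b$ decoys into one decoy of the next level. With $h$ levels, the seller collects rent $b^h$ times while holding at most $hb$ decoys.

Formally, fix integers $b\ge2$ and $h\ge1$, and let $p_j=(q/(b\Lambda))^{h-j}$ for $0\le j\le h$. For a digit string $v=(v_{j-1},\dots,v_0)\in\{0,\dots,b-1\}^j$, obtain the random state $\sigma[v]$ from $\sigma$ as follows: for $i=j-1,\dots,0$, apply $\oplus\,\Lambda p_i$ exactly $v_i$ times.

Let $I(\sigma)$ be the following random instance. Its valuation is $f_\sigma$. Its costs are $t$ on $C_\sigma$, $2t$ on a $p_0$-random subset $A$ of $N\setminus C_\sigma$, and $2$ elsewhere. Let $Y(\sigma)$ be the expected number of items of $A$ that the mechanism buys on $I(\sigma)$.

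**Lemma 4.9 (Accumulation).** *For every state $\sigma$ and every $0\le j\le h$,*

$$
V(\sigma,p_j)\ \ge\ U(\sigma)+t\sum_{v\in\{0,\dots,b-1\}^j}\mathbb E\,Y(\sigma[v])-3jLb^j\delta .
$$

Admissibility bounds the left side. When $b^h$ is large, the mechanism must therefore buy almost no useful items at a random position of the counter. The hard distribution of Theorem 4.2 places each seller at an independent random position.

## 5 Explicit Valuations

An auctioneer who knows $f$ may be able to do more than query it. In this section the mechanism receives a Boolean circuit that computes $f$ exactly, together with rational costs. Its behavior may depend on the circuit, and IC is required separately for each circuit that computes a valuation.

An *indistinguishability obfuscator* is a randomized polynomial-time map $\mathcal O$ from circuits to equivalent circuits, such that obfuscations of equivalent circuits of equal size are computationally indistinguishable. Constructions from well-studied assumptions are known [22].

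**Assumption 5.1.** There exist an indistinguishability obfuscator and an injective pseudorandom generator $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$, both secure against polynomial-size circuits.

Such a generator exists if one-way permutations do [25].

**Theorem 5.2.** *Under Assumption 5.1, there is a constant $\gamma>0$ such that no IC mechanism with a randomized polynomial-time allocation rule is a $(d^{-\gamma},d^{\gamma})$-approximation for one seller with $d$ items and an explicit valuation.*

Obfuscation does not immediately give Lemma 4.7, because consecutive valuations in the chain are different functions. Following Dobzinski and Vondrák [11], we encode the hidden set with a list-decodable code, so that any input on which two consecutive valuations differ reveals a short seed. We then remove the seed using the generator argument of Sahai and Waters [23]. The proof is in Appendix D.

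## 6 Conclusion

For single-item sellers, efficient procurement mechanisms match efficient algorithms. For multi-item sellers with additive costs, they are essentially no better than exhaustive search over small bundles.

Three quantitative questions remain open. We do not know the optimal exponent of $d$ for polynomially many queries. For $d=O(\log n)$, we do not know whether $(\frac12,1)$ can be improved to $(1-1/e,1)$. For explicit valuations we prove a polynomial loss, but not the tight bound of Corollary 4.3.

## A Related Work

**Welfare in Procurement.** Recent work on the objective of [1] adds a budget constraint and keeps sellers single-parameter [20, 21]. Neogi, Pashkovich and Swamy [15] study multi-item sellers, with the goal of maximizing value under a budget. Their impossibility results come from the interaction between the budget and a monopolist, and they hold regardless of computation. Their efficient mechanisms for submodular and XOS valuations use demand oracles. Our lower bounds are computational, and they need neither a budget nor a seller with a large share of the value.

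**Hardness of Truthful Submodular Optimization.** Polynomial gaps between algorithms and truthful mechanisms are known for public projects and combinatorial auctions [7–10]. The closest result is that of Dughmi and Vondrák [7], who rule out a small polynomial approximation ratio for truthful-in-expectation mechanisms with value queries. In their setting, IC directly relates the outcomes on two submodular functions, because a bidder can report either one. In ours, IC imposes no relation between different valuations, so every change of valuation has to be hidden from the mechanism.

**Black-Box Reductions.** General transformations from algorithms to mechanisms face query lower bounds [17, 19], even for one additive agent with a prior [18]. Those results restrict access to a given algorithm and its feasibility constraint. Our problem has no feasibility constraint, and our bounds apply to all mechanisms, however they are designed.

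## B Omitted Details from Section 3

**Proof of Lemma 3.1.** Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on $[0,2]$, and let $\lfloor\cdot\rceil$ denote rounding to the nearest integer. Define positive integers $Z_j$ and functions $\phi_j$ by

$$
Z_0=k-2\tau,\qquad Z_{j+1}=\tau+\lfloor Z_j\xi_{j+1}\rceil,\qquad \phi_j(x)=\mathbb E\min\{x,\,2\tau+Z_j\}.
$$

Property 1 and the formula for $\phi_0$ are immediate.

*The bound on $\phi_L$.* Let $\Xi_i=\xi_L\xi_{L-1}\cdots\xi_{L-i+1}$, with $\Xi_0=1$. Unrolling $Z_{j+1}\le2\tau+Z_j\xi_{j+1}$ gives

$$
Z_L\le2\tau\sum_{i=0}^{L-1}\Xi_i+k\,\Xi_L .
$$

We have $\mathbb E\,\xi=1$ and $\mathbb E\sqrt\xi=\sqrt{8/9}$. Also, $\min\{x,y+z\}\le y+\sqrt{xz}$ for non-negative $x,y,z$. Therefore

$$
\phi_L(x)\le2\tau(L+1)+\sqrt{xk(8/9)^L}\le2\tau(L+1)+\sqrt{xt\tau}\le w+tx/2 .
$$

*The functions $\Phi_j$.* For an integer $z\ge1$, let $\psi_z(s)$ equal $s$ for $s\le0$, equal $s-s^2/(4z)$ for $0\le s\le2z$, and equal $z$ for $s\ge2z$. Define $H_z$ on $\mathbb R^2$ by

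$$
H_z(u,v)=\begin{cases}
\psi_z(u+v), & u\le v,\\
\min\{u,z\}+v, & u\ge v,\ v\le0,\\
z-(z-u)_+(z-v)_+/z, & u\ge v\ge0 .
\end{cases}
$$

The formulas agree where their regions overlap, so $H_z$ is continuous. Let $\rho(s)=\min\{1,(1-s/z)_+\}$. On every line parallel to an axis, the derivative along that line is given, except at finitely many points, by

$$
\partial_uH_z=\begin{cases}\rho(\frac{u+v}2),&u<v,\\ \mathbf 1[u<z]\,\rho(v),&u>v,\end{cases}
\qquad
\partial_vH_z=\begin{cases}\rho(\frac{u+v}2),&u<v,\\ 1,&u>v,\ v<0,\\ \rho(u),&u>v>0.\end{cases}
$$

Each expression is non-negative and non-increasing in both variables. The expressions match across the diagonal $u=v$, and the jump of $\partial_vH_z$ at $v=0$ is downward. Hence both derivatives are non-negative and non-increasing in both variables throughout the plane. By integration, so are the unit increments of $H_z$. Set

$$
\Phi_j(x,y)=3\tau+\mathbb E\,H_{Z_j}(x-2\tau,\ y-\tau).
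$$

Its unit increments have the same properties, and $\Phi_j(0,0)=0$. This proves property 3.

*The two identities.* We have $H_z(u,v)=\min\{u,z\}+v$ whenever $v\le0$, including the case $u\le v$. Thus $\Phi_j(x,y)=\phi_j(x)+y$ for $y\le\tau$.

For every integer $s$ we have $\psi_z(s)=\mathbb E\min\{s,\lfloor z\xi\rceil\}$. Indeed, both sides equal $s$ for $s\le0$, and both are constant for $s\ge2z$. For $0\le s<2z$, both increase by $1-\frac{2s+1}{4z}$ from $s$ to $s+1$. If $x\le y+\tau$, the first case in the definition of $H_z$ applies, and so

$$
\Phi_j(x,y)=\mathbb E\min\{x+y,\ 3\tau+\lfloor Z_j\xi_{j+1}\rceil\}=\phi_{j+1}(x+y).\qquad\blacksquare
$$

**Proof of Lemma 3.2.** Let $S'$ consist of the first $\min\{2k,|S\cap P|\}$ items of $S\cap P$ in a fixed order. Suppose $|S'\cap B|\le\tau$. If $S'=S\cap P$, then $|S\cap B|\le\tau$. Otherwise $|(S\cap P)\setminus B|\ge2k-\tau\ge k$. In both cases $f'(S)=f(S)$. Hence

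$$
f'(S)\ne f(S)\quad\Longrightarrow\quad|S'\cap B|>\tau. \tag{1}
$$

The event on the right has probability at most $\binom{2k}{\tau}q^\tau\le(2ekq/\tau)^\tau=(e/6)^\tau\le2^{-\tau}$. $\blacksquare$

## C Omitted Details from Section 4

**Proof of Proposition 4.1.** Each seller receives its preferred option from a menu that does not depend on its report and that includes selling nothing. This gives IC and IR. With $S=S_m$, the payments sum to $f(S)/2$, which gives NAS.

Let $u_i$ be the utility of seller $i$. Write $O\cap N_i$ as a disjoint union of exactly $\mu$ members of $\mathcal F_i$, some possibly empty. Averaging over these options, and using submodularity and monotonicity, gives

$$
u_i\ge\frac1\mu\Big(\frac12f(O\cap N_i\mid S)-c(O\cap N_i)\Big).
$$

Also $\sum_if(O\cap N_i\mid S)\ge f(O)-f(S)$. The welfare is therefore

$$
\frac{f(S)}2+\sum_iu_i\ \ge\ \frac{f(S)}2+\frac1\mu\Big(\frac{f(O)-f(S)}2-c(O)\Big)\ \ge\ \frac1\mu\Big(\frac{f(O)}2-c(O)\Big).\qquad\blacksquare
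$$

### C.1 The Rent Lemmas

**Proof of Lemma 4.6.** Let $u_f(c)$ be the expected utility of a truthful seller with costs $c$. Since this seller could report any $\hat c$,

$$
u_f(c)\ge u_f(\hat c)+\mathbb E\big[\hat c(a_f(\hat c))-c(a_f(\hat c))\big]. \tag{2}
$$

Thus $s\mapsto u_f(c^{C,s})$ is convex, with subgradient $-\mathbb E|a_f(c^{C,s})\cap C|$ at $s$. Integrating,

$$
U(f,C)=u_f(c^{C,t})-u_f(2,\dots,2). \tag{3}
$$

By (2), $u_f(c^{C\cup A,t})\ge u_f(c')+t\,\mathbb E|a_f(c')\cap A|$ and $u_f(c')\ge u_f(c^{C,t})$. Part 1 follows.

For part 2, fix $s$ and the mechanism's coins. With probability at least $1-Q\eta$, the valuation $f'$ agrees with $f$ on every query of the run on $(f,c^{C,s})$. The two runs then buy the same set. The integrand defining $U$ lies in $[0,d]$, and the interval has length less than $2$. $\blacksquare$

**Proof of Lemma 4.7.** Write $C=C_\sigma$ and $R=N\setminus C$. Let $g(S)=\sum_i\phi_L(|S\cap D_i|)$, where the sum is over the decoys of $\sigma$. For disjoint $A,B\subseteq R$, define the valuations

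$$
\begin{aligned}
f_{j,A}(S)&=\min\big\{k,\ g(S)+\phi_j(|S\cap A|)+|(S\cap R)\setminus A|\big\},\\
f_{j,A,B}(S)&=\min\big\{k,\ g(S)+\Phi_j(|S\cap A|,|S\cap B|)+|(S\cap R)\setminus(A\cup B)|\big\}.
\end{aligned}
$$

Let $U_j=\mathbb E\,U(f_{j,A},C\cup A)$, where $A$ is a $\lambda^jp$-random subset of $R$. Since $f_{0,A}=f_\sigma$, we have $U_0=V(\sigma,p)$. Also $U_L=\mathbb E\,U(\sigma\oplus\Lambda p)$. It suffices to prove $U_{j+1}\ge U_j-2\delta$ for $j<L$.

Give the items of $R$ independent uniform labels in $[0,1]$. Let $A$ contain those with labels at most $\lambda^jp$, and let $B$ contain those with labels in $(\lambda^jp,\lambda^{j+1}p]$.

First condition on $A$. Each item of $R\setminus A$ lies in $B$ independently, with probability at most $\lambda^{j+1}p\le q$. By Lemma 3.1(4), $f_{j,A,B}$ and $f_{j,A}$ agree when $|S\cap B|\le\tau$. Both equal $k$ when $S$ has at least $k$ items of $R\setminus(A\cup B)$. Lemma 3.2 with $P=R\setminus A$, together with Lemma 4.6(2), gives

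$$
\mathbb E\,U(f_{j,A,B},C\cup A)\ge U_j-\delta. \tag{4}
$$

Now condition on $A\cup B$ instead. Each of its items lies in $A$ independently with probability $1/\lambda$. For a fixed $S$, let $X=|S\cap A|-|S\cap B|$. Then $\mathbb E(\lambda-1)^X=1$, because each item of $S\cap(A\cup B)$ contributes the factor

$$
\frac1\lambda(\lambda-1)+\frac{\lambda-1}{\lambda}\cdot\frac1{\lambda-1}=1 .
$$

Markov's inequality gives $\Pr[X>\tau]\le(\lambda-1)^{-\tau}\le e^{-\tau/40}$. When $X\le\tau$, Lemma 3.1(4) gives $f_{j,A,B}(S)=f_{j+1,A\cup B}(S)$. By Lemma 4.6(2),

$$
U_{j+1}\ge\mathbb E\,U(f_{j,A,B},C\cup A\cup B)-\delta. \tag{5}
$$

Since $U(f_{j,A,B},\cdot)$ is monotone, (4) and (5) give $U_{j+1}\ge U_j-2\delta$. $\blacksquare$

**Proof of Lemma 4.8.** Let $R=N\setminus C_\sigma$. The union $B$ of the new decoys is a $\pi$-random subset of $R$, where $\pi=1-(1-p')^b\le qp$. Add each item of $R\setminus B$ independently with probability $(p-\pi)/(1-\pi)$, obtaining a $p$-random subset $A\supseteq B$ of $R$. By monotonicity, $U(\sigma')\le U(f_{\sigma'},C_\sigma\cup A)$.

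Condition on $A$. Items of $A$ lie in $B$ independently with probability $\pi/p\le q$, and no other item lies in $B$. By Lemma 3.1(1), $f_{\sigma'}$ and $f_\sigma$ agree when $|S\cap B|\le\tau$. Both equal $k$ when $S$ has at least $k$ items of $R\setminus B$. Apply Lemma 3.2 with $P=R$ and then Lemma 4.6(2). Averaging over $A$ gives $\mathbb E\,U(f_{\sigma'},C_\sigma\cup A)\le V(\sigma,p)+\delta$. $\blacksquare$

**Proof of Lemma 4.9.** We use induction on $j$, for all states at once. The case $j=0$ is Lemma 4.6(1), averaged over $A$.

Suppose the claim holds for some $j<h$. Let $\sigma_0=\sigma$ and $\sigma_{i+1}=\sigma_i\oplus\Lambda p_j$ for $0\le i<b$. Since $\Lambda p_j=qp_{j+1}/b\le q$, Lemma 4.7 applies. Conditioning on $\sigma_i$ and using that lemma and the induction hypothesis, we get

$$
\mathbb E\,U(\sigma_{i+1})\ \ge\ \mathbb E\,U(\sigma_i)+t\sum_{v\in\{0,\dots,b-1\}^j}\mathbb E\,Y(\sigma_i[v])-3jLb^j\delta-2L\delta .
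$$

The state $\sigma_i[v]$ has the same distribution as $\sigma[(i,v)]$. Sum the inequality over $i$. Since $b\Lambda p_j=qp_{j+1}$, Lemma 4.8 gives $V(\sigma,p_{j+1})\ge\mathbb E\,U(\sigma_b)-\delta$. The total error is

$$
3jLb^{j+1}\delta+2Lb\delta+\delta\ \le\ 3(j+1)Lb^{j+1}\delta.\qquad\blacksquare
$$

### C.2 The Query Lower Bounds

**Proof of Theorem 4.2.** Implicit constants depend only on $\varepsilon$ and $r$. Set

$$
t=\frac{k^{-r}}2,\qquad b=\lceil k^{\varepsilon/2}\rceil,\qquad h=\Big\lceil\frac{4r+4}{\varepsilon}\Big\rceil,\qquad \nu=(6r+9)h+2,\qquad \tau=\lceil40\ln(d^2Q)\rceil .
$$

Then $\tau=O(\ln k\cdot\ln Q)$. If $3\tau>k$, then $k^\varepsilon\ln Q\ge k$ for large $k$. In that case the single instance with $f(S)=\sum_i\min\{k,|S\cap N_i|\}$ and all costs equal to $k^{-r}$ proves the theorem.

Assume from now on that $k\ge3\tau$. We have $L=O(\ln k)$, $\delta\le2/d$ and $b^h\ge k^{2r+2}$. For large $k$,

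$$
b\Lambda/q\le12k^2\cdot3(2k^{r+1})^6\le k^{6r+9},
$$

and hence $p_0d\ge k^2$.

*The distribution.* Independently for each seller $i$, choose a uniform $v\in\{0,\dots,b-1\}^h$, and draw a valuation $f_i$ and costs from $I(\emptyset[v])$. Let $A_i$ be the resulting set of items of cost $2t$. Put $f(S)=\sum_if_i(S\cap N_i)$. The hard distribution is this product distribution conditioned on the event $\mathcal E$ that every $A_i$ has at least $k$ items.

Given $v$, an item lies in a decoy with probability at most

$$
\sum_{j<h}b\Lambda p_j=q\sum_{j=1}^hp_j\le2q\le\tfrac12 .
$$

Items therefore lie in $A_i$ independently with probability at least $p_0/2$, so $|A_i|$ has conditional mean at least $k^2/2$. A Chernoff bound and a union bound over the $m\le k^r$ sellers give $\Pr[\mathcal E]\ge\frac12$.

*Part 1.* On $\mathcal E$, any $k$ items of $A_i$ have value $k$ under $f_i$ and cost $2tk=k^{1-r}$. The objective separates over sellers and $f_i\le k$, so $\mathsf{OPT}$ spends at most $2tk$ on each seller. Every item costs at least $t$, so it buys at most $2k$ items from each.

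*Part 2.* We first work with the unconditioned distribution. Fix a seller $i$, and fix the valuations and costs of all other sellers. What remains is an IC $Q$-query mechanism for seller $i$ alone, to which Lemma 4.9 applies.

Suppose $f_i=f_\emptyset$ and all items of seller $i$ cost $s$. Since $f\le mk$ and the expected welfare of the whole market is non-negative, the mechanism buys at most $mk/s$ of these items in expectation. Thus $V(\emptyset,1)\le mk\ln(2/t)$. Apply Lemma 4.9 with $\sigma=\emptyset$ and $j=h$, noting that $p_h=1$ and $U(\emptyset)=0$. The expected number of items bought from $A_i$ is at most

$$
\frac{mk\ln(2/t)}{t\,b^h}+\frac{3hL\delta}{t}\ \le\ \frac{2\ln(4k^r)}{k}+\frac{12hLk^r}{d}\ \le\ 1 .
$$

Seller $i$ has at most $hb$ decoys. By Lemma 3.1(2), each contributes at most $w$ to welfare. Items of cost $2$ contribute nothing positive. So for every set $S$,

$$
f_i(S\cap N_i)-c(S\cap N_i)\le hbw+|S\cap A_i| .
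$$

The sellers are drawn independently, so we may average over the other sellers and then sum over $i$. The expected welfare is at most

$$
m(hbw+1)=O\big(m\,k^{\varepsilon/2}\ln^2k\cdot\ln Q\big),
$$

which is at most $\frac12mk^\varepsilon\ln Q$ for large $k$. The mechanism's expected welfare is non-negative on every instance, so conditioning on $\mathcal E$ at most doubles this bound. $\blacksquare$

**Proof of Corollary 4.3.** Part 1 of Theorem 4.2 gives $f(\mathsf{OPT})\ge m(k-1)$ and $c(\mathsf{OPT})\le mk^{1-r}$. Part 2 then gives $\alpha(k-1)-1\le k^\varepsilon\ln Q$, which implies the first claim for large $k$.

For the converse, let $\ell\ge1$ be the largest integer with $m(d+1)^\ell\le Q$. Then $\ell=\Omega(\ln Q/\ln k)$. Apply Proposition 4.1 to the bundles of size at most $\ell$, with $\mu=\lceil2k/\ell\rceil$. $\blacksquare$

**Proof of Theorem 4.4.** Set

$$
t=\frac{\alpha}{4\beta},\qquad M=\Big\lceil\frac{10^5\ln^2(1/t)}{\alpha t}\Big\rceil,\qquad \tau=\lceil40\ln(2dQ)\rceil,\qquad k=M\tau .
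$$

Then $\delta\le1$. Since $M/t\le2\cdot10^5\,t^{-4}$ and $\ln(1/t)\ge1$, we have $L\le150\ln(1/t)$. Suppose for a contradiction that

$$
d\ge144\,M^8t^{-6}\,\tau. \tag{6}
$$

Let $p=q/\Lambda$. Then $pd\ge4k$, so by Chebyshev's inequality a $p$-random set $A\subseteq N$ has at least $k$ items with probability at least $\frac12$.

For such a set $A$, consider the valuation $f_\emptyset$ with costs $2t$ on $A$ and $2$ elsewhere. The expected welfare is at least $\alpha k-2\beta tk=\alpha k/2$. It is also at most the expected number of items bought from $A$. Lemma 4.6(1) therefore gives $V(\emptyset,p)\ge\alpha tk/4$.

Next, let $\sigma$ have a single decoy $D$. For $s\ge t$, let $x$ be the expected number of items bought from $D$ on the instance $(f_\sigma,c^{D,s})$. Non-negative welfare and Lemma 3.1(2) give $0\le w+tx/2-sx$, so $x\le2w/s$. Hence $U(\sigma)\le2w\ln(2/t)$.

By Lemma 4.7,

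$$
\frac{10^5}{4}\,\tau\ln^2(1/t)\ \le\ \frac{\alpha tk}{4}\ \le\ 2w\ln(2/t)+2L\ \le\ 22L\tau\ln(1/t)\ \le\ 3300\,\tau\ln^2(1/t),
$$

a contradiction. So (6) fails. Since $\ln^{16}(1/t)=O(1/t)$, we conclude that

$$
d=O(\alpha^{-8}t^{-15}\tau)=O\big(\beta^{15}\alpha^{-23}\ln(2dQ)\big).\qquad\blacksquare
$$

## D Omitted Details from Section 5

In this appendix, "polynomial" and "negligible" refer to the security parameter $\kappa$. Circuits output rationals in a canonical encoding, and they are padded to a common polynomial size before obfuscation.

We use the Guruswami–Sudan algorithm [24]. Given $n$ distinct points of $\mathbb F^2$, for a finite field $\mathbb F$, it lists all polynomials of degree at most $\kappa$ that pass through more than $\sqrt{\kappa n}$ of them. It runs in time polynomial in $n$, $\kappa$ and $|\mathbb F|$. The points may share first coordinates.

**Lemma D.1.** *Let $d$ and $1/\eta\ge1$ be polynomially bounded. Let $F$ be the smallest power of two exceeding $32\kappa\eta^{-4}$, and suppose that $F$ divides $d$ and $d/F\ge\kappa\eta^{-4}$. Let the maps $S\mapsto f(S)$, $(W,S)\mapsto f^W(S)$ and $S\mapsto S'\subseteq N$ have polynomial-size circuits. Let $\pi\in[0,1]$, and suppose that for all $W,S\subseteq N$,*

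$$
f^W(S)\ne f(S)\quad\Longrightarrow\quad|S'\cap W|\ge\pi|S'|+\eta d .
$$

*If $W$ is a $\pi$-random subset of $N$, then under Assumption 5.1 the circuits $\mathcal O(f^W)$ and $\mathcal O(f)$ are computationally indistinguishable.*

**Proof.** Let $\mathbb F$ be the field with $F$ elements. Split $N$ into blocks $N^x$, for $x\in\mathbb F$, each of size $d'=d/F$. For every $(x,y)\in\mathbb F^2$, draw an independent $\pi$-random subset $W_{x,y}$ of $N^x$. Read a seed $\omega\in\{0,1\}^\kappa$ as the coefficient vector of a polynomial over $\mathbb F$, and let

$$
W(\omega)=\bigcup_{x\in\mathbb F}W_{x,\omega(x)}.
$$

For a uniform seed, $W(\omega)$ is a $\pi$-random subset of $N$.

Let $z_{x,y}=\mathbf 1_{W_{x,y}}-\pi\mathbf 1_{N^x}$. By Hoeffding's inequality, except with the negligible probability $F^3e^{-\eta^4d'/128}$,

$$
\langle z_{x,y},z_{x,y'}\rangle\le\eta^2d'/8\qquad\text{for all }x\text{ and all }y\ne y'.
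$$

Fix a table of sets $W_{x,y}$ with this property.

Given $S$, call $(x,y)$ *heavy* if $\langle\mathbf 1_{S'},z_{x,y}\rangle\ge\eta d'/2$. Suppose $\ell$ heavy points share the first coordinate $x$. Applying Cauchy–Schwarz to the sum of their vectors gives

$$
(\ell\eta d'/2)^2\le d'\big(\ell d'+\ell^2\eta^2d'/8\big),
$$

so $\ell\le8/\eta^2$. There are therefore at most $8F/\eta^2$ heavy points.

If $f^{W(\omega)}(S)\ne f(S)$, then $\sum_x\langle\mathbf 1_{S'},z_{x,\omega(x)}\rangle\ge\eta d$. Each term is at most $d'$, so at least $\eta F/2$ of the points $(x,\omega(x))$ are heavy. By the choice of $F$, we have $\eta F/2>\sqrt{8\kappa F/\eta^2}$. Hence the Guruswami–Sudan algorithm, run on the heavy points, lists $\omega$.

For $\zeta\in\{0,1\}^{2\kappa}$, define a polynomial-size circuit $\Gamma_\zeta$ as follows. On input $S$, it computes this list. If the list contains a seed $\omega$ with $G(\omega)=\zeta$, it outputs $f^{W(\omega)}(S)$. Otherwise it outputs $f(S)$.

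Since $G$ is injective, $\Gamma_{G(\omega)}$ computes exactly $f^{W(\omega)}$. A uniform $\zeta$ lies outside the image of $G$ except with probability $2^{-\kappa}$, and in that case $\Gamma_\zeta$ computes exactly $f$. Writing $\approx$ for computational indistinguishability, we obtain

$$
\mathcal O(f^{W(\omega)})\ \approx\ \mathcal O(\Gamma_{G(\omega)})\ \approx\ \mathcal O(\Gamma_\zeta)\ \approx\ \mathcal O(f).
$$

The middle step uses the security of $G$, and the other two use the security of $\mathcal O$. $\blacksquare$

**Proof of Theorem 5.2.** Take $\alpha=1/\kappa$ and $\beta=\kappa$, and define $t$ and $M$ as in the proof of Theorem 4.4. Let $J=\lceil144M^8t^{-6}\rceil$ and $\eta=1/(2J)$, and let $F$ be as in Lemma D.1. Set

$$
\tau=F^2,\qquad k=M\tau,\qquad d=J\tau .
$$

Then (6) and the size conditions of Lemma D.1 hold. Moreover, $d\le\kappa^{1/\gamma}$ for an absolute constant $\gamma>0$ and all large $\kappa$. A $(d^{-\gamma},d^\gamma)$-approximation is then an $(\alpha,\beta)$-approximation. Suppose that such a mechanism exists.

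*The valuations have small circuits.* We have $L=O(\log\kappa)$ and $Z_{j+1}\le\tau+2Z_j$, so every $Z_j$ is at most $2^Lk$, which is polynomial. The transition probabilities from $Z_j=z$ are multiples of $1/(4z)$. The values of $\phi_j$ and $\Phi_j$ on arguments up to $d$ are therefore rationals of polynomial bit length, and they can be stored in tables.

*The rent can be estimated.* For a circuit $\Gamma$ that computes a valuation, define $U(\Gamma,C)$ by (3). Lemma 4.6(1) still holds, because its proof uses only (2) and (3).

Place a uniform rational grid on $[t,2]$. By (2), the function $s\mapsto\mathbb E|a_\Gamma(c^{C,s})\cap C|$ is non-increasing, and $U(\Gamma,C)$ lies between its left and right Riemann sums. These sums differ by at most $d$ times the mesh. Letting the mesh tend to zero shows that the bound $2w\ln(2/t)$ on the rent of a single decoy remains valid.

Now take $d^2$ grid intervals. Running the allocation rule at a random left endpoint gives an efficient estimator with values in $[0,2d]$ whose mean is within $2/d$ of $U(\Gamma,C)$. Consequently, if two random circuits for valuations are computationally indistinguishable, then for large $\kappa$ their expected rents at a fixed $C$ differ by at most $1$.

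*Dilution still holds.* Repeat the proof of Lemma 4.7 for $\sigma=\emptyset$, giving the mechanism an obfuscated circuit for each valuation. Security is non-uniform, so we may fix $j$ and the set on which we condition.

For (4), fix $A$ and write $B=W\setminus A$, where $W$ is $\pi$-random for some $\pi\le q$. Take $S'$ from the proof of Lemma 3.2. By (1), a disagreement between $f_{j,A,B}$ and $f_{j,A}$ at $S$ implies $|S'\cap W|>\tau$, whereas $\pi|S'|\le2kq=\tau/6$.

For (5), fix $T=A\cup B$ and write $A=W\cap T$, where $W$ is $\pi$-random with $\pi=1/\lambda<\frac12$. Take $S'=S\cap T$. A disagreement between $f_{j,A,B}$ and $f_{j+1,T}$ at $S$ implies $|S\cap A|>|S\cap B|+\tau$, that is, $|S'\cap W|>|S'|/2+\tau/2$.

In both cases a disagreement implies $|S'\cap W|\ge\pi|S'|+\tau/2=\pi|S'|+\eta d$. Lemma D.1 therefore gives (4) and (5) with $\delta=1$. The monotonicity step between them uses a single circuit, so it is unaffected. Thus Lemma 4.7 holds for $\sigma=\emptyset$ with $\delta=1$.

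The proof of Theorem 4.4 used the value of $\tau$ only to ensure $\delta\le1$ when it derived a contradiction from (6). The same contradiction follows here. $\blacksquare$
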